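# On the Price of Nonanticipativity for Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much accuracy is lost when an approximation of a stochastic process has to be nonanticipative. All paths within $\ell_q$-distance $\varepsilon$ of $N$ given scenarios can be followed, without looking ahead, by a tree with at most $N^{1+\rho}$ scenarios and error at most $C\varepsilon$. For $1\le q<\infty$, the factor $C$ depends only on $q$ and $\rho$, and not on $N$, the horizon, or the dimension. In the Euclidean norm, the best worst-case factor has exact order $\rho^{-3/2}$ for $1/\log_2N\le\rho\le1$. In the maximum norm it is unbounded, of exact order $\log\log N$ for fixed $\rho$. For linear multistage programs with compact data, complete recourse, and Lipschitz conditional distributions, this yields scenario trees whose error in the optimal value is controlled by ordinary quantization errors.

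AMS 2020 subject classification: 90C15, 90C31, 41A46, 94A29

Key words: stochastic programming, multistage, scenario trees, stability, metric entropy

## Introduction

A two-stage stochastic program can be discretized by any finite set of scenarios that is close to the underlying distribution in a transportation metric, cf. Dupačová, Gröwe-Kuska, and Römisch (2003). With more stages, the flow of information matters as well. This led to the filtration distance of Heitsch, Römisch, and Strugarek (2006) and to the nested distance of Pflug and Pichler (2012). Küchler (2008) showed that an $L^p$-distance suffices if the conditional distributions are Lipschitz continuous and the approximation is *nonanticipative*, i.e., its value at time $t$ is a function of the observations up to time $t$. His Example A.3 shows that the last condition cannot be dropped, and his Remark 5.1 suggests enforcing it for other approximations by successive projections.

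This leaves open what the condition costs. The usual way of assigning a path to a scenario is to choose the nearest one, which requires the whole path. This is how the optimal functional quantizers of Luschgy and Pagès (2004) and Dereich and Scheutzow (2006) work. A tree, in contrast, has to branch before it is known which scenario will be nearest, and it can never merge two branches again.

The published general bounds known to us pay for this in every coordinate. For $T$ stages of dimension $s$, coordinatewise rounding turns $N$ scenarios into a tree of comparable accuracy with $C^{sT}N$ scenarios. Likewise, for the causal source codes of Neuhoff and Gilbert (1982), the results of Ziv (1985), Derpich and Østergaard (2012), and Cont and Heidari (2026) bound the loss by a number of bits per coordinate. The tree sizes of Pflug and Pichler (2026) are exponential in $T$. The constructions of Heitsch and Römisch (2009) control the error, but do not compare the size with that of an optimal scenario set. He and Yuan (2026) study adapted quantization for the particular class of Itô processes.

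The main purpose of this paper is to show that *in every $\ell_q$-norm with $q<\infty$, nonanticipativity costs only a constant factor in accuracy*, once $N^{1+\rho}$ scenarios are allowed instead of $N$. Thus, the nonanticipative metric entropy of any set of paths is equivalent to its ordinary metric entropy, with constants depending on the norm only through $q$. In the Euclidean case we determine the order of the factor. For example, doubling the number of scenarios leaves a worst-case factor of order $(\log N)^{3/2}$. In the maximum norm, which is the one used by Küchler, the equivalence fails by a factor of order $\log\log N$.

The main difficulty is that past errors cannot be corrected, and they may accumulate over arbitrarily many branchings. We control them by a generating function attached to each node. In Section 2 we show that a node can be split by hyperplanes, at little cost in size, until this function obeys a Gaussian bound. Theorem 1 shows that this bound can be passed from one stage to the next without loss. With this at hand, we estimate the price of nonanticipativity in Theorem 2, our main result. Theorem 3 gives the consequences for optimal values. The lower bounds are proved in the Appendix.

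Several tools are borrowed. The generating function is related to exponential weights, see Cesa-Bianchi and Lugosi (2006), and Lemma 2.1 uses a variant of Herbst's argument, see Ledoux (2001). Paying for overlapping splits by a superlinear power of the size is due to Indyk (2001), and our upper bound for $q=\infty$ is essentially his argument. Recentred Mazur maps were used for nearest neighbour search by Bartal and Gottlieb (2019) and by Krauthgamer, Petruschka, and Sapir (2025).

**Notation and Conventions.** Processes are denoted by bold letters, and $\xi^t\triangleq(\xi_1,\dots,\xi_t)$. We write $\|\cdot\|_q$ for the $\ell_q$-norm, $|\cdot|$ for the Euclidean norm, $B_q(c,\varepsilon)$ for the closed $\ell_q$-ball, and $\#$ for cardinality. The letters $c$ and $C$, when used as constants, are positive and absolute unless a dependence is indicated. They may change from line to line.

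## 1 Problem Formulation

Let $\boldsymbol\xi=(\boldsymbol\xi_t)_{t=1}^T$ be a process with $\boldsymbol\xi_t\in\Xi_t$, where $\Xi_t\subset\mathbb R^s$ is compact and $\Xi_1$ is a singleton. We put $\Xi^t\triangleq\Xi_1\times\dots\times\Xi_t$. Let $X_0=\{x_0\}$, let $X_1,\dots,X_T$ be compact polyhedra, and let $b_t$, $A_{t,1}$, $h_t$ be affine in $\xi_t$. We assume complete recourse: the sets
$$M_t(x_{t-1},\xi_t)\triangleq\{x_t\in X_t: A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\}$$
are nonempty on $X_{t-1}\times\Xi_t$. The optimal value is
$$v(\boldsymbol\xi)\triangleq\inf\Big\{\mathbb E\sum_{t=1}^T\langle b_t(\boldsymbol\xi_t),\boldsymbol x_t\rangle:\ \boldsymbol x_t\in M_t(\boldsymbol x_{t-1},\boldsymbol\xi_t)\text{ is }\sigma(\boldsymbol\xi^t)\text{-measurable}\Big\}.$$
A *tree approximation* is a process $\tilde{\boldsymbol\xi}$ with finitely many values in $\Xi^T$, its *scenarios*, such that each $\tilde{\boldsymbol\xi}_t$ is a Borel function of $\boldsymbol\xi^t$. The value $v(\tilde{\boldsymbol\xi})$ is defined with the filtration of $\tilde{\boldsymbol\xi}$.

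Constructing such trees is a geometric problem in $\mathbb R^n$ with $n=sT$. We call a Borel mapping $f:\mathbb R^n\to\mathbb R^n$ *nonanticipative* if its $t$-th coordinate depends only on the first $t$ coordinates of its argument. This implies the stagewise requirement, and coincides with it for $s=1$. In Sections 2–4 and the Appendix, $t$ counts scalar coordinates.

**Definition 1.1.** *Let $1\le q\le\infty$, $N\in\mathbb N$, and $\rho>0$. The* price of nonanticipativity *$\Gamma_q(N,\rho)$ is the infimum of all $\Gamma$ with the following property. For every $n$, every $S\subset\mathbb R^n$ with $1\le\#S\le N$, and every $\varepsilon>0$, there is a nonanticipative $f$ with at most $N^{1+\rho}$ values such that*
$$\|\xi-f(\xi)\|_q\le\Gamma\varepsilon\qquad\text{for all }\xi\in S_\varepsilon\triangleq\bigcup_{c\in S}B_q(c,\varepsilon).\tag{1}$$

Comparing volumes for $S=\{0\}$ and $n\to\infty$ shows that $\Gamma_q(N,\rho)\ge1$.

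**Remark 1.2.** It suffices to count the values of $f$ on $S_\varepsilon$. Indeed, let $Y=f(S_\varepsilon)$ be finite. Define $\pi:\mathbb R^n\to Y$ by letting $\pi_t(u)$ be the smallest point nearest to $u_t$ in $\{y_t:y\in Y,\ y^{t-1}=\pi^{t-1}(u)\}$. Then $\pi$ is nonanticipative and fixes $Y$, so $f$ may be replaced by $\pi\circ f$.

## 2 Splitting of Cells

We fix $\kappa\in(0,1]$. For a real random variable $U$ and $a\in\mathbb R$, consider the blurred masses on the two sides of $a$,
$$z^+(U,a)\triangleq\mathbb E\,e^{-(a-U)_+^2},\qquad z^-(U,a)\triangleq\mathbb E\,e^{-(U-a)_+^2}.$$
The following lemma says that a distribution without a cheap cut is sub-Gaussian.

**Lemma 2.1.** *Let $U$ and $V$ take finitely many values, and suppose that*
$$\sum_{\pm}z^\pm(U,a)^{1+\kappa}\,z^\pm(V,a)^\kappa>1\qquad\text{for every }a\in\mathbb R.\tag{2}$$
*Then $\mathbb E\,e^{\theta(V-\mathbb EV)}\le\exp(C_0\theta^2/\kappa^2)$ for all $\theta\in\mathbb R$, with an absolute constant $C_0$.*

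*Proof.* Let $W$ be independent of $U$ and $V$, with $\mathbb P[W>r]=e^{-r^2}$ for $r\ge0$. Then $\mathbb EW\le1$, and $\mathbb Ee^{\theta W}\le1+\theta\sqrt\pi e^{\theta^2/4}\le e^{2\theta+\theta^2}$ for $\theta>0$. Moreover,
$$z^+(U,a)=\mathbb P[U+W>a],\qquad z^-(U,a)=\mathbb P[U-W<a].$$
Primes denote independent copies. Put $g_U(\theta)\triangleq\mathbb E\cosh\theta(U-U')=\mathbb Ee^{\theta U}\,\mathbb Ee^{-\theta U}$. By Jensen's inequality, $\mathbb Ee^{\pm\theta(U-\mathbb EU)}\le g_U(\theta)$. The power series of $\cosh$ shows that $(g_U(\theta)-1)/\theta^2$ is nondecreasing for $\theta>0$. Hence
$$\log g_U(\theta)\le g_U(\theta_1)\,\theta^2/\theta_1^2\qquad\text{for }0<\theta\le\theta_1.\tag{3}$$
The same statements hold for $V$.

We first estimate $g_U$. Condition (2) implies $1-z^-(U,a)\le z^+(U,a)^{1+\kappa}$. Multiply by $\theta e^{\theta a}$, where $\theta>0$, and integrate over $a$. With $Y=e^{\theta(U+W)}$ we obtain
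$$\mathbb Ee^{\theta(U-W)}\le\int_0^\infty\mathbb P[Y>y]^{1+\kappa}\,dy\le\big(\mathbb EY^{1/(1+\kappa)}\big)^{1+\kappa}.$$
The last step is the reverse Minkowski inequality for $Y=\int_0^\infty 1_{\{Y>y\}}dy$. Thus the nondecreasing function $\psi(\theta)=\theta^{-1}\log\mathbb Ee^{\theta U}$ satisfies
$$\psi(\theta)\le\psi\big(\theta/(1+\kappa)\big)+3+\theta.$$
Applying this $\lceil1/\kappa\rceil\le2/\kappa$ times gives $\psi(2\theta)\le\psi(\theta)+6(1+\theta)/\kappa$. Since (2) also holds for $(-U,-V)$, it follows that
$$g_U(2\theta)\le g_U(\theta)^2\exp\big(24\,\theta(1+\theta)/\kappa\big).\tag{4}$$

On the other hand, $\cosh2x=2\cosh^2x-1$ gives $g_U(2\theta)\ge2g_U(\theta)^2-1$. At $\theta_0\triangleq\kappa/100$, the exponential in (4) is at most $3/2$. Hence $g_U(\theta_0)^2\le2$. By (3), the function $L(\theta)=\theta^{-2}\log g_U(\theta)$ is at most $2/\theta_0^2$ on $(0,\theta_0]$. For $\theta\ge\theta_0/2$, inequality (4) yields $L(2\theta)\le L(\theta)/2+1/\theta_0^2$. By induction,
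$$g_U(\theta)\le\exp(2\theta^2/\theta_0^2)\qquad\text{for all }\theta>0.\tag{5}$$

We turn to $V$. After a common translation of $U$ and $V$, we may assume that $\mathbb EU=0$. Put
$$B(a)\triangleq z^+(U,a)+z^-(U,a)-1=\mathbb Ee^{-(U-a)^2},\qquad \mu(a)\triangleq\max_\pm z^\pm(V,a).$$
By (2), we have $(1+B)\mu^\kappa>1$, so $\kappa(1-\mu)\le\kappa\log(1/\mu)\le B$. Consequently,
$$\mathbb P[V'+W'\le a\le V-W]=\prod_\pm\big(1-z^\pm(V,a)\big)\le B(a)/\kappa.$$
Multiply by $\theta\cosh\theta a$ and integrate over $a$. The integral of this function over any interval of length $D$ is at least $2\sinh(\theta D/2)\ge e^{\theta D/2}-1$. With $D=(V-V'-W-W')_+$, we find
$$e^{-\theta}g_V(\theta/2)\le\mathbb Ee^{\theta D/2}\le1+\frac\theta\kappa\sqrt\pi\,e^{\theta^2/4}\,\mathbb E\cosh\theta U\le e^{2\theta/\kappa+\theta^2/4}g_U(\theta).$$
Together with (5), this gives $g_V(\theta/2)\le\exp(3\theta^2/\theta_0^2)$ for $\theta\ge\theta_0$. Smaller arguments are covered by (3). □

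Now fix points $c_1,\dots,c_N\in\mathbb R^n$, not necessarily distinct, and weights $w_i>0$ with sum one. A *cell* is a nonempty convex Borel set $P\subset\mathbb R^t$, where $t\le n$. We define
$$G_P(\theta)\triangleq\sum_{i=1}^Nw_i\sup_{x\in P}\exp\big(\langle\theta,x\rangle-|x-c_i^t|^2\big),\qquad\theta\in\mathbb R^t,$$
and $\sigma^2\triangleq C_0/\kappa^2+1/4$. The cell $P$ is *regular at $\theta$* if there is a *centre* $\bar x\in\mathbb R^t$ with
$$0\le\log G_P(\theta+\eta)-\log G_P(\theta)-\langle\eta,\bar x\rangle\le\sigma^2|\eta|^2\qquad\text{for all }\eta\in\mathbb R^t.\tag{6}$$

**Proposition 2.2.** *For every cell $P\subset\mathbb R^t$ and every $\theta\in\mathbb R^t$, there is an at most countable partition of $P$ into cells $P_j$ which are regular at $\theta$ and satisfy*
$$\sum_jG_{P_j}(0)^{1+\kappa}G_{P_j}(\theta)^\kappa\le G_P(0)^{1+\kappa}G_P(\theta)^\kappa.\tag{7}$$

*Proof.* Denote the right side of (7) by $\Phi(P)$. On the closure of $P$, the function $\varphi_i(x)=\langle\theta,x\rangle-|x-c_i^t|^2$ is maximized by the projection $x_i(\theta)$ of $c_i^t+\theta/2$. By convexity of $P$,
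$$\varphi_i(x)\le\varphi_i(x_i(\theta))-|x-x_i(\theta)|^2\qquad\text{for }x\in P.\tag{8}$$
Let $Z_\theta$ be the random vector that takes the value $x_i(\theta)$ with probability proportional to the $i$-th summand of $G_P(\theta)$. Inserting $x=x_i(\theta)$ for the lower bound and using (8) for the upper bound gives
$$\mathbb Ee^{\langle\eta,Z_\theta\rangle}\le\frac{G_P(\theta+\eta)}{G_P(\theta)}\le e^{|\eta|^2/4}\,\mathbb Ee^{\langle\eta,Z_\theta\rangle}.$$
In particular, the left inequality in (6) holds with $\bar x=\mathbb EZ_\theta$.

Suppose that $P$ is not regular at $\theta$. Then $V=\langle u,Z_\theta\rangle$ violates the conclusion of Lemma 2.1 for some unit vector $u$. With $U=\langle u,Z_0\rangle$, inequality (2) therefore fails at some $a$. Split $P$ into
$$P^+=\{x\in P:\langle u,x\rangle>a\},\qquad P^-=P\setminus P^+.$$
The number $a$ lies strictly between the smallest and the largest of all values of $U$ and $V$. Otherwise one summand in (2) would equal one, while the other is positive. Hence both parts are cells. By (8), applied at $\theta$ and at $0$,
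$$G_{P^\pm}(\theta)\le z^\pm(V,a)\,G_P(\theta),\qquad G_{P^\pm}(0)\le z^\pm(U,a)\,G_P(0).$$
Thus $\Phi(P^+)+\Phi(P^-)\le\Phi(P)$. We repeat this step for every part that is not regular.

It remains to show that each point is involved in only finitely many splits. Projections are nonexpansive, so the values of $U$ and $V$ lie in an interval of length $\Delta=\max_{i,k}|c_i-c_k|+|\theta|/2$, which does not depend on the cell. At the chosen $a$, both summands in (2) are therefore at least $e^{-3\Delta^2}$, and hence at most $1-e^{-3\Delta^2}$. So $\Phi$ decreases geometrically along any chain of splits. But every cell containing a given point $x$ has $\Phi\ge\Phi(\{x\})>0$. The terminal cells thus partition $P$. Inequality (7) holds for those created within $k$ rounds, and we let $k\to\infty$. □

## 3 Euclidean Trees

In the following theorem, (9) bounds the size of the tree and (10) bounds its error. Neither estimate involves $n$ or $N$.

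**Theorem 1.** *Let $c_1,\dots,c_N\in\mathbb R^n$, let $w_i>0$ have sum one, and let $\kappa\in(0,1]$. There are an at most countable partition $\mathcal P$ of $\mathbb R^n$ into cells and a nonanticipative mapping $f$, constant on each cell, such that*
$$\sum_{P\in\mathcal P}\Big(\sum_iw_ie^{-\operatorname{dist}(c_i,P)^2}\Big)^{1+3\kappa}\le1\tag{9}$$
*and, for every $\xi\in\mathbb R^n$,*
$$|\xi-f(\xi)|^2\le-\frac C{\kappa^2}\,\log\sum_iw_ie^{-|\xi-c_i|^2}.\tag{10}$$

*Proof.* For $t=0,\dots,n$, we construct a partition $\mathcal P_t$ of $\mathbb R^t$. Each cell $P\in\mathcal P_t$ carries an output $y_P\in\mathbb R^t$, a vector $\theta_P\in\mathbb R^t$, and a number $\Psi_P\in(0,1]$. With
$$F_P(\theta)\triangleq G_P(\theta)\exp\big(-\langle\theta,y_P\rangle-3\sigma^2|\theta|^2\big),$$
we maintain the two properties
$$F_P(\theta)\le\Psi_P\exp\big(-2\sigma^2|\theta-\theta_P|^2\big)\qquad\text{for all }\theta\in\mathbb R^t,\tag{11}$$
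$$\sum_{P\in\mathcal P_t}G_P(0)^{1+\kappa}\,\Psi_P^{2\kappa}\le1.\tag{12}$$
For $t=0$ there is a single cell, and both hold with $G_P=F_P=\Psi_P=1$.

Let $P\in\mathcal P_{t-1}$ and $\theta'=(\theta_P,0)$. Note that $G_{P\times\mathbb R}(\theta,0)=G_P(\theta)$. Proposition 2.2 partitions $P\times\mathbb R$ into cells $Q$ that are regular at $\theta'$. These cells, for all $P$, form $\mathcal P_t$. If $Q$ has centre $\bar x$, we append the last coordinate of the centre to the output, $y_Q\triangleq(y_P,\bar x_t)$. Put
$$z_Q\triangleq F_Q(\theta'),\qquad g\triangleq\bar x-y_Q-6\sigma^2\theta'.$$
By the choice of $y_Q$, the last coordinate of $g$ is zero. Regularity gives
$$\langle g,\eta\rangle-3\sigma^2|\eta|^2\le\log\frac{F_Q(\theta'+\eta)}{z_Q}\le\langle g,\eta\rangle-2\sigma^2|\eta|^2\qquad\text{for all }\eta\in\mathbb R^t.\tag{13}$$

If $\eta_t=0$, then $Q\subset P\times\mathbb R$ and (11) imply $F_Q(\theta'+\eta)\le\Psi_Pe^{-2\sigma^2|\eta|^2}$. We may take $\eta=g/(2\sigma^2)$ here. The left inequality in (13) then yields
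$$|g|^2\le4\sigma^2\log(\Psi_P/z_Q).\tag{14}$$
In particular, $z_Q\le\Psi_P$. The right side of (13) equals
$$\frac{|g|^2}{8\sigma^2}-2\sigma^2\Big|\eta-\frac g{4\sigma^2}\Big|^2.$$
By (14), the cell $Q$ therefore satisfies (11) with
$$\theta_Q\triangleq\theta'+\frac g{4\sigma^2},\qquad\Psi_Q\triangleq\sqrt{z_Q\Psi_P}\le\Psi_P.$$
Furthermore, $z_Q/F_P(\theta_P)=G_Q(\theta')/G_P(\theta_P)$. Thus (7) and (11) give
$$\sum_{Q\subset P\times\mathbb R}G_Q(0)^{1+\kappa}\Psi_Q^{2\kappa}\le\Psi_P^\kappa\,G_P(0)^{1+\kappa}F_P(\theta_P)^\kappa\le G_P(0)^{1+\kappa}\Psi_P^{2\kappa}.$$
This proves (12) for $\mathcal P_t$.

Set $\mathcal P=\mathcal P_n$ and $f=y_P$ on $P\in\mathcal P$. The coordinate $f_t(\xi)$ is determined by the cell of $\mathcal P_t$ containing $\xi^t$, so $f$ is nonanticipative. Since $G_P(0)=F_P(0)\le\Psi_P$, inequality (12) implies (9). Finally, let $\xi\in P$ and $\theta=(\xi-y_P)/(6\sigma^2)$. Inserting $x=\xi$ into the definition of $G_P$ gives
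$$1\ge F_P(\theta)\ge\exp\Big(\frac{|\xi-y_P|^2}{12\sigma^2}\Big)\sum_iw_ie^{-|\xi-c_i|^2},$$
which proves (10). □

**Corollary 3.1.** *Let $c_1,\dots,c_N\in\mathbb R^n$, $\varepsilon>0$, and $\rho\in(0,1]$. There is a nonanticipative $f$ with*
$$\sum_{i=1}^N\#f\big(B_2(c_i,\varepsilon)\big)\le N^{1+\rho}$$
*and $|\xi-f(\xi)|\le C_1\rho^{-3/2}\varepsilon$ on all these balls, where $C_1$ is an absolute constant.*

*Proof.* For $N=1$, take $f\equiv c_1$. Otherwise, put $\kappa=\rho/5$, rescale so that $\varepsilon^2=\kappa\log N$, and apply Theorem 1 with $w_i=1/N$. If $P$ meets $n_P$ of the balls, the inner sum in (9) is at least $n_PN^{-1-\kappa}$. Hence
$$\sum_Pn_P\le\sum_Pn_P^{1+3\kappa}\le N^{(1+\kappa)(1+3\kappa)}\le N^{1+\rho}.$$
On the balls, (10) gives $|\xi-f(\xi)|^2\le C\kappa^{-2}(1+\kappa)\log N\le2C\kappa^{-3}\varepsilon^2$. □

**Remark 3.2.** Unequal weights give a version for entropy. Let $\boldsymbol\eta$ take the values $c_i$ with probabilities $w_i$. Suppose that its mutual information $I$ with a random vector $\boldsymbol\xi$ and the distortion $D=\mathbb E|\boldsymbol\xi-\boldsymbol\eta|^2$ are positive and finite. Rescale so that $D=\kappa I$, with $\kappa=\rho/5$. The Gibbs variational inequality gives $-\mathbb E\log\sum_iw_ie^{-|\boldsymbol\xi-c_i|^2}\le I+D$. By (9), the entropy of $f(\boldsymbol\xi)$ is at most $(1+3\kappa)(I+D)\le(1+\rho)I$. By (10), its distortion is at most $C\rho^{-3}D$.

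## 4 The Price of Nonanticipativity

We now state our main result.

**Theorem 2.**

*(i) For $1\le q<\infty$, $\rho\in(0,1]$, and every $N$,*
$$\Gamma_q(N,\rho)\le C_q\,\rho^{-3/\min\{q,2\}}.$$

*(ii) For $1\le q\le\infty$, $N\ge2$, and $1/\log_2N\le\rho\le1$, we have $\Gamma_q(N,\rho)\ge c\,\rho^{-1-1/q}$. In this range, therefore,*
$$c\,\rho^{-3/2}\le\Gamma_2(N,\rho)\le C\rho^{-3/2}.$$

*(iii) For every $\rho>0$ and all $N\ge3$,*
$$c_\rho\log\log N\le\Gamma_\infty(N,\rho)\le C_\rho\log\log N.$$

*Proof.* (i) The case $q=2$ follows from Corollary 3.1 and Remark 1.2. For other $q$, we use that corollary repeatedly to halve the error.

The coordinatewise power $x^{[\beta]}=(\operatorname{sgn}(x_t)|x_t|^\beta)_t$ satisfies
$$\|x^{[\beta]}-\hat x^{[\beta]}\|_{r/\beta}\le\begin{cases}2\|x-\hat x\|_r^\beta,&\beta\le1,\\ \beta\,\|x-\hat x\|_r\,(\|x\|_r+\|\hat x\|_r)^{\beta-1},&\beta\ge1,\end{cases}$$
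by the corresponding scalar inequalities and Hölder's inequality. Consider the Mazur map $\phi(x)=x^{[q/2]}$, which sends $B_q(0,1)$ onto $B_2(0,1)$, and put $\nu=\min\{1,q/2\}$. There are $A,\delta>0$, depending only on $q$, with
$$|\phi(x)-\phi(\hat x)|\le A\|x-\hat x\|_q^\nu\qquad\text{if }\|x\|_q,\|\hat x\|_q\le2,\tag{15}$$
$$\|\phi^{-1}(u)-\phi^{-1}(\hat u)\|_q\le1/2\qquad\text{if }|u|\le1,\ |u-\hat u|\le\delta.\tag{16}$$
Define $\rho_k$ by $C_1\rho_k^{-3/2}A2^{-\nu k}=\delta$. Let $k_0\ge0$ be minimal with $\sum_{k>k_0}\rho_k\le\rho/2$. Then $2^{k_0}\le C_q\rho^{-3/(2\nu)}$.

We may assume $\varepsilon=1$. Let $k>k_0$, and suppose that $g$ is nonanticipative with $\|\xi-g(\xi)\|_q\le2^k$ on $S_1$ and
$$N(g)\triangleq\sum_{c\in S}\#g\big(B_q(c,1)\big)<\infty.$$
Consider the nonanticipative mapping $u(\xi)=\phi\big(2^{-k}(\xi-g(\xi))\big)$ and the $N(g)$ points
$$u_{c,y}=\phi\big(2^{-k}(c-y)\big),\qquad c\in S,\quad y\in g(B_q(c,1)).$$
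If $\xi\in B_q(c,1)$ and $g(\xi)=y$, then $|u(\xi)-u_{c,y}|\le A2^{-\nu k}$ by (15). Apply Corollary 3.1 to these points, with radius $A2^{-\nu k}$ and parameter $\rho_k$. Call the resulting mapping $h$, and set
$$\hat g(\xi)\triangleq g(\xi)+2^k\phi^{-1}\big(h(u(\xi))\big).$$
This mapping is nonanticipative. By (16), its error on $S_1$ is at most $2^{k-1}$. Moreover,
$$N(\hat g)\le\sum_{c,y}\#h\big(B_2(u_{c,y},A2^{-\nu k})\big)\le N(g)^{1+\rho_k}.$$
Start with $g\equiv0$ and a sufficiently large $k$, and iterate. We arrive at error $2^{k_0}$ with at most $N^{1+\rho}$ values on $S_1$, because $\prod_{k>k_0}(1+\rho_k)\le e^{\rho/2}\le1+\rho$. Remark 1.2 completes the proof of (i).

(ii) Since $\Gamma_q\ge1$, we may assume $\rho\le1/18$. Put $n=\lfloor\log_2N\rfloor$ and $m=\lceil\rho n\rceil+3$. Then $\rho n\ge1/2$, so $m\le9\rho n\le n/2$. Also $N^{1+\rho}\le2^{n+m-1}$. Lemma A.1 gives $2\Gamma_q\ge\Gamma_q+1\ge(9\rho)^{-1-1/q}/768$.

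(iii) For the upper bound, we maintain a set $A\subset S$ that contains every $c\in S$ with $\|\xi-c\|_\infty\le\varepsilon$. Initially $A=S$. At coordinate $t$, let $\mu$ be a median of $(c_t)_{c\in A}$. Let $\tau_i$ be the fraction of $c\in A$ with $c_t>\mu+2i\varepsilon$, so that $\tau_0\le1/2$.

If $\tau_{i+1}\ge\tau_i^{1+\rho}>0$ for some $i\ge0$, put $a=\mu+(2i+1)\varepsilon$. Replace $A$ by $A^+=\{c\in A:c_t>a-\varepsilon\}$ if $\xi_t>a$, and by $A^-=\{c\in A:c_t\le a+\varepsilon\}$ otherwise. Both are nonempty proper subsets of $A$, and
$$(\#A^+)^{1+\rho}+(\#A^-)^{1+\rho}\le(\tau_i^{1+\rho}+1-\tau_{i+1})(\#A)^{1+\rho}\le(\#A)^{1+\rho}.$$
Perform such splits and their mirror images, recomputing $\mu$ each time, until none is possible. Then output $\mu$ and pass to the next coordinate. The resulting mapping has at most $N^{1+\rho}$ values.

Let $l=\lceil\log\log_2N/\log(1+\rho)\rceil$. When no split is possible, we have $\tau_l<2^{-(1+\rho)^l}\le1/N$, so $\tau_l=0$. The same holds below the median. Hence $|\xi_t-\mu|\le(2l+1)\varepsilon$ for $\xi\in S_\varepsilon$.

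For the lower bound, we may assume $N\ge64$. Let $D$ be the smallest integer exceeding $12(1+\rho)$. Let $H$ be the largest even integer with $2^{3H}\le N$, and $L$ the largest integer with $D^{L-1}\le H/2$. Then $H\ge(\log_2N)/6$, so $2^{DH/2}>N^{1+\rho}$. Lemma A.2 gives
$$\Gamma_\infty(N,\rho)\ge\frac L2\ge\frac{\log(H/2)}{2\log D}.$$
Together with $\Gamma_\infty\ge1$, this proves the assertion. □

**Remark 4.1.** Part (ii) with $\rho=1/\log_2N$ shows that no nonanticipative assignment to the original $N$ scenarios, or to any $2N$ scenarios, has a bounded worst-case factor. This includes successive projections. For $q\ne2$, we have not determined the optimal dependence on $\rho$. We have not optimized the absolute constants, and we do not claim that the hyperplanes in Proposition 2.2 can be found in polynomial time.

## 5 Stability

We return to the program of Section 1 and fix $1\le q<\infty$. The index $t$ again counts stages. By compactness and Hoffman's error bound for linear systems, there are constants $B,L,M$ such that
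$$|\langle b_t(\xi_t),x\rangle-\langle b_t(\hat\xi_t),\hat x\rangle|\le B\big(\|\xi_t-\hat\xi_t\|_q+\|x-\hat x\|_q\big)$$
on $\Xi_t\times X_t$, and such that the Hausdorff distance between $M_t(x,\xi_t)$ and $M_t(\hat x,\hat\xi_t)$ is at most $L\|x-\hat x\|_q+M\|\xi_t-\hat\xi_t\|_q$. Let $\zeta$ denote the Kantorovich distance, i.e., the supremum of the differences of integrals of $1$-Lipschitz functions.

**Assumption 5.1.** *For $t\ge2$, the conditional distribution of $\boldsymbol\xi_t$ given $\boldsymbol\xi^{t-1}$ has a version $P_t(\cdot\,|\,\xi^{t-1})$, defined on all of $\Xi^{t-1}$, such that*
$$\zeta\big(P_t(\cdot\,|\,\xi^{t-1}),P_t(\cdot\,|\,\hat\xi^{t-1})\big)\le\sum_{i<t}K_{ti}\|\xi_i-\hat\xi_i\|_q$$
*for some constants $K_{ti}\ge0$.*

Put $K\triangleq\max_i\sum_{t>i}K_{ti}$ and $[a]\triangleq1+a+\dots+a^{T-1}$. The next proposition is the compact case of Küchler's (2008) Theorem 3; see also Mirkov and Pflug (2007). We include a proof to exhibit the constant.

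**Proposition 5.2.** *Under Assumption 5.1, every tree approximation satisfies*
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma\,\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_q,\qquad\gamma\triangleq T^{1-1/q}B\,(1+M[L])\,(1+K)\,[K].$$

*Proof.* We have $v(\boldsymbol\xi)=V_1(\xi_1,x_0)$, where
$$V_t(\xi^t,x_{t-1})=\min_{x\in M_t(x_{t-1},\xi_t)}\Big\{\langle b_t(\xi_t),x\rangle+\int V_{t+1}\big((\xi^t,z),x\big)\,P_{t+1}(dz\,|\,\xi^t)\Big\}$$
and the integral is omitted for $t=T$. By backward induction, the expression in braces is $B[L]$-Lipschitz in $x$. With $B'=B(1+M[L])$, it follows that $V_t$ is Lipschitz in $\xi_i$ with constant
$$l_{t,i}=l_{t+1,i}+K_{t+1,i}\,l_{t+1,t+1}+B'\,1_{\{i=t\}},$$
where terms with index $T+1$ vanish. Hence $l_{t,t}=B'+\sum_{u>t}K_{ut}l_{u,u}\le B'[K]$.

The same recursion with the transition laws $\tilde P_t$ of the tree defines functions $\tilde V_t$ and gives $v(\tilde{\boldsymbol\xi})$. The errors $e_t=\sup_x|V_t-\tilde V_t|(\tilde{\boldsymbol\xi}^t,x)$ satisfy $e_T=0$ and
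$$e_{t-1}\le\mathbb E[e_t\,|\,\tilde{\boldsymbol\xi}^{t-1}]+B'[K]\,\zeta\big(\tilde P_t(\cdot\,|\,\tilde{\boldsymbol\xi}^{t-1}),P_t(\cdot\,|\,\tilde{\boldsymbol\xi}^{t-1})\big).$$
Compare both measures with the law of $\boldsymbol\xi_t$ given $\tilde{\boldsymbol\xi}^{t-1}$. By nonanticipativity, this law is $\mathbb E[P_t(\cdot\,|\,\boldsymbol\xi^{t-1})\,|\,\tilde{\boldsymbol\xi}^{t-1}]$. The expected $\zeta$-distance is thus at most
$$\mathbb E\|\boldsymbol\xi_t-\tilde{\boldsymbol\xi}_t\|_q+\sum_{i<t}K_{ti}\,\mathbb E\|\boldsymbol\xi_i-\tilde{\boldsymbol\xi}_i\|_q.$$
Summing over $t$ and applying Hölder's inequality completes the proof. □

To treat mean errors, we combine trees of different accuracies by a comparison rule in the spirit of Lepski (1990).

**Lemma 5.3.** *Let $f_0,\dots,f_m$ be nonanticipative mappings with $N_0,\dots,N_m$ values, and let $a_0,\dots,a_m>0$ satisfy $a_j\le a_{j-1}/2$. There is a nonanticipative $g$ with at most $\prod_jN_j$ values such that $\|g-f_0\|_q\le4a_0$ everywhere, and*
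$$\|g(\xi)-\xi\|_q\le5a_j\quad\text{whenever}\quad\|f_i(\xi)-\xi\|_q\le a_i\text{ for all }i\le j.$$

*Proof.* Put $g_0=f_0$. Let $g_j$ agree with $f_j$ in coordinate $t$ as long as $\|(f_j(\xi)-g_{j-1}(\xi))^t\|_q\le2a_{j-1}$, and with $g_{j-1}$ afterwards. Then $g_j$ is nonanticipative, is a function of $(f_0,\dots,f_j)$, and satisfies $\|g_j-g_{j-1}\|_q\le2a_{j-1}$. So $g=g_m$ is within $4a_j$ of $g_j$. Under the stated condition, induction gives $g_i(\xi)=f_i(\xi)$ for $i\le j$. □

In the following theorem, $\boldsymbol\eta$ is an arbitrary random vector in $\mathbb R^{sT}$ on the same probability space as $\boldsymbol\xi$. It may anticipate the whole path.

**Theorem 3.** *Consider the program of Section 1 under Assumption 5.1. Let $1\le q<\infty$ and $\rho\in(0,1]$, and let $R$ be the $\ell_q$-diameter of $\Xi^T$. In each of the following cases there is a tree approximation with*
$$\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_q\le\Delta\qquad\text{and}\qquad|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma\Delta.$$

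*(i) Let $\boldsymbol\eta$ have at most $N$ values, and let $\varepsilon>0$. Then at most $N^{1+\rho}$ scenarios suffice for*
$$\Delta=C_{q,\rho}\,\varepsilon+R\;\mathbb P\big[\|\boldsymbol\xi-\boldsymbol\eta\|_q>\varepsilon\big].$$

*(ii) Let $\boldsymbol\eta$ have at most $N$ values, let $\delta=\mathbb E\|\boldsymbol\xi-\boldsymbol\eta\|_q>0$, and let $J\in\mathbb N$ satisfy $2^{J+1}\le R/\delta$. Then at most $N^{(1+\rho)J}$ scenarios suffice for*
$$\Delta=C_{q,\rho}\,\delta\,(R/\delta)^{1/(J+1)}.$$

*(iii) Let $p>1$ and $A,\alpha>0$. Suppose that for every $N$, some $\boldsymbol\eta$ with at most $N$ values satisfies $(\mathbb E\|\boldsymbol\xi-\boldsymbol\eta\|_q^p)^{1/p}\le A(1+\log N)^{-\alpha}$. Then, for every $N$, at most $N$ scenarios suffice for*
$$\Delta=C_{q,p,\alpha}\,A\,(1+\log N)^{-\alpha}.$$

*Proof.* We construct nonanticipative mappings on $\mathbb R^{sT}$. Replacing each stage of the output by a nearest point of $\Xi_t$ then gives a tree approximation. This at most doubles the error and makes it at most $R$. By Proposition 5.2, only the mean error has to be estimated. Assertion (i) thus follows from Theorem 2(i), applied to the range $S$ of $\boldsymbol\eta$. Below, $\Gamma\ge1$ denotes a factor provided by that theorem.

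(ii) Put $b=(R/\delta)^{1/(J+1)}\ge2$ and $r_j=Rb^{-j}$, so that $r_J=b\delta$. Let $f_0$ be a constant in $\Xi^T$. For $1\le j\le J$, let $f_j$ be the mapping of Theorem 2(i) for $S$ and radius $r_j$. Apply Lemma 5.3 with $a_j=\Gamma r_j$. Let $d=\|\boldsymbol\xi-\boldsymbol\eta\|_q$, and let $j\le J$ be the largest index with $j=0$ or $d\le r_j$. Then $r_j\le b\max\{\delta,d\}$, and the error is at most $5\Gamma r_j$. Its mean is at most $10\Gamma b\delta$.

(iii) Let $m\ge0$ be the largest integer with $2^{2^{m+2}}\le N$, or $m=0$ if there is none. Then $2^m\ge c(1+\log N)$. For $0\le j\le m$, choose $\boldsymbol\eta_j$ with at most $2^{2^j-1}$ values such that $d_j=\|\boldsymbol\xi-\boldsymbol\eta_j\|_q$ has $L^p$-norm at most $A2^{\alpha(1-j)}$. Put
$$\mu=1+\frac{\alpha p}{p-1},\qquad r_j=A\,2^{-\alpha m+\mu(m-j)}.$$
Let $f_0$ be the constant $\boldsymbol\eta_0$. For $j\ge1$, let $f_j$ be the mapping of Theorem 2(i) for the range of $\boldsymbol\eta_j$, radius $r_j$, and $\rho=1$. Lemma 5.3 with $a_j=\Gamma r_j$ gives a mapping with at most $N$ values.

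If $d_j\le r_j$ for all $j$, its error is at most $5\Gamma r_m$. If $j$ is the first index with $d_j>r_j$, the error is at most $5\Gamma r_{j-1}$ for $j\ge1$, and at most $d_0+4\Gamma r_0$ for $j=0$. Both are at most $5\Gamma2^\mu d_j$. Finally,
$$\mathbb E\big[d_j1_{\{d_j>r_j\}}\big]\le r_j^{1-p}\,\mathbb Ed_j^p\le2^{\alpha p}\,r_m\,2^{-(p-1)(m-j)}.$$
Summing over $j$ bounds the mean error by $C_{q,p,\alpha}A2^{-\alpha m}$. □

**Remark 5.4.** The constants in $\Delta$ do not depend on $T$, $s$, $N$, or the program. The constant $\gamma$ does depend on the program. If $L,K<1$, it grows with $T$ at most like the normalizing factor $T^{1-1/q}$. Otherwise it may grow exponentially.

The estimate of the mean error in (iii), before the projection onto $\Xi^T$, uses neither compactness nor Assumption 5.1. For example, Dereich and Scheutzow (2006) showed that fractional Brownian motion on $[0,1]$ with Hurst index $\alpha$ has quantization error of order $(\log N)^{-\alpha}$ in the supremum norm, for every moment. It therefore has nonanticipative quantizers with mean error $O((\log N)^{-\alpha})$ in the norm $T^{-1/q}\|\cdot\|_q$, uniformly over all time grids.

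Example A.3 shows that the exponent in the bound (ii) for the mean error cannot be lowered in general.

## Appendix

The first lower bound uses equally spaced points on an exponentially expanding path. This is the unstable scalar system familiar from control under communication constraints, cf. Tatikonda and Mitter (2004).

**Lemma A.1.** *Let $1\le q\le\infty$, and let $m,n$ be integers with $1\le m\le n/2$. There are $S\subset\mathbb R^{n+1}$ with $\#S=2^n$ and $\varepsilon>0$ with the following property. If a nonanticipative $f$ has at most $2^{n+m-1}$ values and satisfies (1), then*
$$\Gamma+1\ge\tfrac1{768}\,(n/m)^{1+1/q}.$$

*Proof.* We may assume $\Gamma\le n^2$. Put $\varepsilon=4m^{1/q}$, $\lambda(\theta)=(2^t\theta)_{t=1}^n$, and
$$S=\big\{\big(\lambda(i2^{-n}),\,3n^2\varepsilon\,i\big):0\le i<2^n\big\}.$$
Let $\theta$ be uniform on $[0,1)$, let $i=\lfloor2^n\theta\rfloor$, and let $I_t$ be the closure of the dyadic interval of length $2^{-t}$ containing $\theta$. Using $m$ independent fair coins, we build a random path $\xi$ in at most $m$ rounds.

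A round starts at a time $t_0$, initially $0$, with $\xi^{t_0}$ already fixed. For $\vartheta\in I_{t_0}$, let $y(\vartheta)$ consist of the first $n$ outputs of $f$ when the path is continued by $\xi_t=2^t\vartheta$. A closed dyadic subinterval of $I_{t_0}$ of level $t>t_0$ is called *pure* if $y^t$ is constant on it. Let $\tau$ be the first $t\in(t_0,n]$ for which $I_t$ is not pure.

If $\tau$ exists, select by a fixed rule two points of $I_\tau$ with different $y^\tau$. Choose one of them, $\vartheta$, with the next coin, and set $\xi_t=2^t\vartheta$ for $t_0<t\le\tau$. The next round starts at $\tau$. If no such time exists, put $\tau=n+1$ and declare failure. After a failure or after $m$ completed rounds, set $\xi_t=2^t\theta$ for the remaining $t\le n$, and $\xi_{n+1}=3n^2\varepsilon i$.

Within a completed round, $|\xi_t-2^t\theta|\le2^{t-\tau}$. Hence $\|\xi^n-\lambda(\theta)\|_q\le2m^{1/q}$. Since $\|\lambda(\theta)-\lambda(i2^{-n})\|_q\le2$, we have $\xi\in S_\varepsilon$.

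Whether failure occurs depends only on $i$ and the coins, which have $2^{n+m}$ equally likely outcomes. Distinct outcomes without failure give distinct values of $f$. For different $i$ this follows from the last coordinate, and for equal $i$ from the first coin that differs. Failure thus has probability at least $1/2$. Let $\mathcal T$ be the set of times that satisfy $t_0<t<\tau$ in some round. In case of failure, $\#\mathcal T\ge n-m$. Hence $\mathbb E\,\#\mathcal T\ge n/4$.

Now condition on $t_0$, $I_{t_0}$, and the earlier coins at the start of a round. Then $\theta$ is uniform on $I_{t_0}$. Call an interval of level $t$ *alive* if it and all its ancestors of levels greater than $t_0$ are pure. The alive intervals of level $t$ form maximal runs of adjacent intervals, and $y_t$ is constant on each run. For $t_0<t<\tau$, let $k_t$ be the number of intervals in the run containing $I_t$.

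Let $d_u$ be the number of intervals of level $u$ that are not pure but have an alive parent, where $I_{t_0}$ counts as alive. These intervals have disjoint interiors, so $\sum_ud_u2^{t_0-u}\le1$. At level $t$ there are at most $1+\sum_{u\le t}d_u$ runs. Therefore,
$$\mathbb E\sum_{t_0<t<\tau}\frac1{k_t}\le\sum_{t>t_0}2^{t_0-t}\Big(1+\sum_{u\le t}d_u\Big)\le3.$$
On a run of $k_t$ intervals, $2^t\theta$ is uniform on an interval of length $k_t$, while $f_t(\xi)=y_t(\theta)$ is constant. Their mean distance is thus at least $k_t/4$. Summing over the rounds gives
$$\mathbb E\sum_{t\in\mathcal T}\frac1{k_t}\le3m,\qquad\mathbb E\sum_{t\in\mathcal T}k_t\le4\,\mathbb E\|\lambda(\theta)-f^n(\xi)\|_1\le4n^{1-1/q}(\Gamma+1)\varepsilon.$$
The Cauchy–Schwarz inequality yields $n^2/16\le48(\Gamma+1)\,m^{1+1/q}n^{1-1/q}$. □

The second lower bound uses nested spikes whose height is not known when they begin.

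**Lemma A.2.** *Let $D\ge2$, $L\ge1$, and $H\ge2D^{L-1}$ be integers. There is a set $S$ of at most $2^{3H}$ paths such that every nonanticipative $f$ with $\|\xi-f(\xi)\|_\infty<L/2$ on $S_1$ has at least $2^{DH/2}$ values.*

*Proof.* Put $n_h=2^{D^h}$. Time consists of $H$ blocks of length $n_1\cdots n_L$. A *spike of height $h\le L$* in a block $I_0$ is a function $1_{I_1}+\dots+1_{I_h}$, where $I_j$ is one of the $n_j$ equal consecutive parts of $I_{j-1}$. For $h\ge1$, its *cost* is $D^{h-1}$. A path is *admissible* if its first blocks each carry one spike of positive height, with total cost at most $H$, and it vanishes afterwards.

Lowering each spike by one level moves an admissible path by at most $1$. Let $S$ be the set of lowered paths. There are at most $2^H$ sequences of costs, and there are $n_1\cdots n_{h-1}\le2^{2D^{h-1}}$ spikes of height $h-1$ in a block. Hence $\#S\le2^{3H}$.

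Fix an initial sequence of spikes with total cost $u<H/2$. A further block is available, and every height is affordable in it. We claim that for some $h\in\{1,\dots,L\}$, the spikes of height $h$ produce at least $n_h$ different outputs on this block.

Let $y$ be the output for the continuation by zero. Suppose that the output for the spike $(I_1,\dots,I_{h-1})$ agrees with $y$ up to the end of $I_{h-1}$, as is trivially true for $h=1$. By nonanticipativity, the output for $(I_1,\dots,I_{h-1},I)$ agrees with $y$ before $I$. If it departs from $y$ inside $I$ for each of the $n_h$ choices of $I$, these outputs are distinct, and the claim holds. Otherwise, choose $I_h$ without such a departure and continue. The latter cannot happen for $h=L$, since $y_t$ would then be at distance less than $L/2$ from both $0$ and $L$ for $t\in I_L$. This proves the claim.

By backward induction on $u$, the admissible continuations of any initial sequence of cost $u$ produce at least $2^{D(H/2-u)}$ values. This is trivial for $u\ge H/2$. For $u<H/2$, the claim gives at least
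$$n_h\,2^{D(H/2-u-D^{h-1})}=2^{D(H/2-u)}$$
values. The case $u=0$ is the assertion. □

Finally, a small mean error alone does not give a tree of polynomial size with a comparable mean error.

**Example A.3.** Let $n=J+1$ and $b\ge2$. We omit the deterministic first stage. Draw $j\in\{1,\dots,n\}$ with probability $p_j$ proportional to $b^{1-j}$, so that $b^{1-j}/2\le p_j\le b^{1-j}$. Let $\boldsymbol\xi_t=\pm b^t$, where the first $j$ signs are independent and uniform, and all later signs repeat the $j$-th. Let $\boldsymbol\eta=\pm(b,\dots,b^n)$ carry the final sign. Then $N=2$, $\delta\le4n$, and $R\le4b^n$.

If $\rho<1/J$, a tree with at most $2^{(1+\rho)J}$ scenarios has fewer than $2^n$ of them. There is thus a history of some length $t$ on which $\tilde{\boldsymbol\xi}_t\boldsymbol\xi_t\le0$. This history has probability at least $2^{-t}p_t$, so
$$\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_q\ge2^{-t}p_t\,b^t\ge2^{-n-1}b.$$
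On the other hand, $\delta(R/\delta)^\beta\le4n\,b^{n\beta}=o(b)$ as $b\to\infty$, for every $0\le\beta<1/(J+1)$.
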